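# A Direct Proof of the Kernelized Stein Discrepancy Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the main theorem of Liu, Lee and Jordan (2016), which expresses the kernelized Stein discrepancy between $p$ and $q$ as an expectation involving only the score of $q$. The proof consists of one pointwise identity with four terms: the first integrates to the discrepancy, and the other three integrate to zero. It uses the product rule, Fubini's theorem and the fundamental theorem of calculus. It holds on general domains, and the kernel need not be symmetric or positive definite. We also give a short proof of the variational form that uses no vector-valued integration.

## 1 Introduction

Deciding whether a model $q$ explains a sample from an unknown density $p$ is difficult when $q$ cannot be normalized. The score $s_q=\nabla\log q$ is often still available, which suggests comparing the two distributions through $\delta=s_q-s_p$. Liu, Lee and Jordan (2016), henceforth LLJ, define the *kernelized Stein discrepancy* (KSD) as
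$$
\mathbb S(p,q)=\mathbb E_{x,x'\sim p}\big[\delta(x)^\top k(x,x')\,\delta(x')\big]. \tag{1}
$$
Their central result (LLJ, Theorem 3.6) removes the unknown score $s_p$ from this definition:
$$
\mathbb S(p,q)=\mathbb E_{x,x'\sim p}[u_q(x,x')], \tag{2}
$$
where $u_q$ is computed from $k$ and $s_q$ alone. Their estimator and their test both rest on (2).

The hypothesis of the theorem is that Stein's identity holds for the sections of $k$. The proofs known to us first extend this identity to further functions, either derivatives of $k$ or a whole reproducing kernel Hilbert space (RKHS), and then deduce (2). We integrate the two sides of (2) directly, and use the identity only for the sections of $k$.

**Main Idea.** Absorb the sampling density into the kernel by setting $K(x,x')=p(x)k(x,x')p(x')$. In one dimension the product rule gives
$$
p(x)p(x')u_q=\delta(x)\delta(x')K+\delta(x')\,\partial_xK+\delta(x)\,\partial_{x'}K+\partial_{x'}\partial_xK .
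$$
The first term is the integrand of (1). The hypothesis says precisely that $\int\partial_xK\,dx=0$ and $\int\partial_{x'}K\,dx'=0$, which removes the next two. Integrating the last term over an interval of $x'$ leaves a difference of two values of $\partial_xK$, so the same hypothesis removes it too.

**Related Work.** The closest argument is that of LLJ, who apply a lemma of Ley and Swan (2013) once in each variable. Our identity (4) is the product rule behind that lemma. The kernel $u_q$ is due to Oates, Girolami and Chopin (2017). Chwialkowski, Strathmann and Gretton (2016) found the test independently of LLJ and gave a proof by Hilbert space features. This approach was extended by Barp et al. (2019, 2024); see Liu, Mackey and Oates (2026) for a recent account. Barp et al. (2019) write $u_q$ using the weighted kernel $q(x)k(x,x')q(x')$, whereas we weight by $p$. Combining Fubini's theorem with the fundamental theorem of calculus to avoid differentiating an integral is a textbook device.

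**Outline.** Section 2 fixes the setting. Section 3 proves (2) and the variational form, and Section 4 records the consequences for testing. Section 5 compares the proof with earlier ones, and Section 6 concludes.

**Notations.** The set $\mathcal X\subseteq\mathbb R^d$ is open, and $p,q$ are positive $C^1$ densities on it. If the support is given as a closed region, we discard its boundary and any zeros of the densities. This changes no expectation under $p$, since the scores must be defined $p$-almost surely for (1) to make sense. We write $\partial_i=\partial/\partial x_i$ and $\partial_i'=\partial/\partial x_i'$. Expectations are over independent $x,x'\sim p$. A *cube* is compact with sides parallel to the axes. Like every open set, $\mathcal X$ is a countable union of cubes $Q_1,Q_2,\dots\subset\mathcal X$ with disjoint interiors.

## 2 Backgrounds

### 2.1 Stein Class and Operator

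A function $f\in C^1(\mathcal X)$ is in the *Stein class* of $p$ if $\nabla(pf)$ is integrable with integral zero. A kernel $k\in C^2(\mathcal X\times\mathcal X)$ is in the Stein class of $p$ if all its sections $k(\cdot,x')$ and $k(x,\cdot)$ are. For $K(x,x')=p(x)k(x,x')p(x')$ and each $i$, this reads
$$
\int_{\mathcal X}\partial_iK\,dx=0\quad\text{for all }x',\qquad
\int_{\mathcal X}\partial_i'K\,dx'=0\quad\text{for all }x. \tag{3}
$$
The *Stein operator* is $\mathcal A_qf=s_qf+\nabla f$. Since $\partial_ip=p\,s_{p,i}$, the product rule gives
$$
p\,(s_{q,i}+\partial_i)f=(\delta_i+\partial_i)(pf). \tag{4}
$$

LLJ work under a standing convention that every function that arises is absolutely integrable. For (2) we need only the following part of it.

**Assumption 2.1.** For each $i$ and all $a,b\in\{s_{p,i},s_{q,i}\}$, the functions
$$
a(x)b(x')k,\qquad a(x)\,\partial_i'k,\qquad b(x')\,\partial_ik,\qquad \partial_i'\partial_ik
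$$
have finite absolute expectation.

This holds, for example, for the RBF kernel whenever $\mathbb E\|s_p\|$ and $\mathbb E\|s_q\|$ are finite.

### 2.2 Reproducing Kernel Hilbert Spaces

This subsection is needed only for the variational form. A positive definite kernel $k$ has an RKHS $\mathcal H$, in which
$$
f(x)=\langle f,k(\cdot,x)\rangle_{\mathcal H},\qquad |f(x)|\le\sqrt{k(x,x)}\,\|f\|_{\mathcal H}.
$$
We write $\mathcal H^d$ for the orthogonal sum of $d$ copies of $\mathcal H$. When $k$ is $C^2$, every $f\in\mathcal H$ is $C^1$, so $\mathcal A_qf$ is defined. The Appendix recalls the standard proof of this fact.

## 3 Kernelized Stein Discrepancy

We first prove the formula (2), and then turn to its variational interpretation.

**Theorem 3.1** (LLJ, Theorem 3.6). *Let $k$ be in the Stein class of $p$, and let Assumption 2.1 hold. Put*
$$
u_q(x,x')=s_q(x)^\top k\,s_q(x')+s_q(x)^\top\nabla_{x'}k+(\nabla_xk)^\top s_q(x')+\operatorname{trace}(\nabla_{x,x'}k),
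$$
*where $k=k(x,x')$. Then $\mathbb S(p,q)=\mathbb E[u_q(x,x')]$.*

*Proof.* By definition, $u_q=\sum_i(s_{q,i}(x')+\partial_i')(s_{q,i}(x)+\partial_i)k$. The product rule (4) in each variable therefore gives
$$
p(x)p(x')u_q=\sum_{i=1}^d\Big[\delta_i(x)\delta_i(x')K+\delta_i(x')\,\partial_iK+\delta_i(x)\,\partial_i'K+\partial_i'\partial_iK\Big]. \tag{5}
$$
Every term is integrable on $\mathcal X\times\mathcal X$ by Assumption 2.1. The first terms together integrate to $\mathbb S(p,q)$. The second and third integrate to zero by (3).

For the fourth, write $x'=(t,z)$, where $t$ is the $i$-th coordinate, and take a cube $Q=[a,b]\times Q'\subset\mathcal X$. (There is no $z$ when $d=1$.) Integrating first in $t$ and then in $x$, we get from (3) that
$$
\int_{\mathcal X\times Q}\partial_i'\partial_iK
=\int_{Q'}\int_{\mathcal X}\big[\partial_iK(x,(b,z))-\partial_iK(x,(a,z))\big]\,dx\,dz=0. \tag{6}
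$$
Summing over $Q_1,Q_2,\dots$ finishes the proof. ∎

**Remark.** The proof is unchanged if $s_q$ is replaced by any measurable vector field satisfying Assumption 2.1. When $q=p$, only the fourth terms of (5) survive. The vanishing of their total integral is thus itself a case of the theorem, and the general case follows from it and (3) by inspection.

Cubes also give a short route to the variational form. Here the integrability convention is applied to the functions of $\mathcal H$, as it must be for the statements to make sense.

**Theorem 3.2** (LLJ, Proposition 3.5 and Theorem 3.8). *In the setting of Theorem 3.1, let $k$ be positive definite, and let $\mathcal A_pf$ and $\mathcal A_qf$ be $p$-integrable for every $f\in\mathcal H$. Then every $f\in\mathcal H$ is in the Stein class of $p$. The function*
$$
\beta(x')=\mathbb E_x\big[s_q(x)k(x,x')+\nabla_xk(x,x')\big]
$$
*belongs to $\mathcal H^d$, it satisfies $\langle\mathbf f,\beta\rangle_{\mathcal H^d}=\mathbb E[\operatorname{trace}(\mathcal A_q\mathbf f)]$ for all $\mathbf f\in\mathcal H^d$, and*
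$$
\sqrt{\mathbb S(p,q)}=\|\beta\|_{\mathcal H^d}=\max_{\|\mathbf f\|_{\mathcal H^d}\le1}\mathbb E[\operatorname{trace}(\mathcal A_q\mathbf f)].
$$
*Here $\operatorname{trace}(\mathcal A_q\mathbf f)=s_q^\top\mathbf f+\nabla\cdot\mathbf f$. If $\beta\ne0$, the maximizer is $\beta/\|\beta\|_{\mathcal H^d}$.*

*Proof.* Fix $i$, and use (4) to write, for $f\in\mathcal H$,
$$
L_pf:=\mathbb E[(\mathcal A_pf)_i]=\int_{\mathcal X}\partial_i(pf),\qquad
L_qf:=\mathbb E[(\mathcal A_qf)_i]=\int_{\mathcal X}(\delta_i+\partial_i)(pf).
$$
By the fundamental theorem of calculus, the contribution of a cube $Q$ to either integral is at most $C_Q\sup_Q|f|\le C_Q'\|f\|_{\mathcal H}$ in absolute value. So $L_p$ and $L_q$ are pointwise limits of sequences of bounded linear functionals on $\mathcal H$. Such limits are bounded, by the Banach–Steinhaus theorem.

The Riesz representer of a bounded functional $L$ takes the value $L\,k(\cdot,x')$ at $x'$. For $L_p$ this value is zero by (3), so $L_p=0$, which is the first claim. For $L_q$ it is $\beta_i(x')$. Hence $\beta_i\in\mathcal H$ and
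$$
\langle f,\beta_i\rangle_{\mathcal H}=L_qf=(L_q-L_p)f=\mathbb E[\delta_if]\qquad\text{for all }f\in\mathcal H.
$$
Using this with $f=\beta_i$ and then with $f=k(\cdot,x')$ gives
$$
\|\beta_i\|_{\mathcal H}^2=\mathbb E[\delta_i(x')\beta_i(x')]=\mathbb E[\delta_i(x)k(x,x')\delta_i(x')].
$$
Summing over $i$ yields $\|\beta\|_{\mathcal H^d}^2=\mathbb S(p,q)$. The Cauchy–Schwarz inequality gives the maximum and the maximizer. ∎

## 4 Goodness-of-fit Testing Based on KSD

For an i.i.d. sample $x_1,\dots,x_n$ from $p$, Theorem 3.1 shows that
$$
\hat{\mathbb S}_u(p,q)=\frac1{n(n-1)}\sum_{j\ne l}u_q(x_j,x_l)
$$
is unbiased for $\mathbb S(p,q)$. The test also relies on this $U$-statistic being degenerate under the null hypothesis, which is already contained in (6).

**Corollary 4.1.** *In the setting of Theorem 3.1 with $q=p$, we have $\mathbb E_x[u_p(x,x')]=0$ for almost every $x'$.*

*Proof.* By (5) and (6), the integrable function $p(x')\,\mathbb E_x[u_p(x,x')]$ has integral zero over every cube in $\mathcal X$. It therefore vanishes almost everywhere. ∎

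LLJ obtain the limit laws of $\hat{\mathbb S}_u$ from the classical theory of $U$-statistics. We do not reprove that theory here.

## 5 Related Methods

We compare the proof of Theorem 3.1 with the two existing approaches.

### 5.1 Iterating Stein's Identity

The proof of LLJ has four steps:

1. Derive the Ley–Swan lemma from Stein's identity.
2. Apply the lemma to $k(x,\cdot)$, which produces the auxiliary field $v=k\,s_q(x')+\nabla_{x'}k$.
3. Differentiate under the integral sign to place $\nabla_{x'}k(\cdot,x')$, and hence $v(\cdot,x')$, in the Stein class.
4. Apply the lemma again, to $v(\cdot,x')$.

Oates et al. (2017) impose a condition of the type in step 3 as a separate boundary hypothesis, their (A2′).

The argument of LLJ is already brief, so the saving is in what has to be established. Our proof needs no lemma on expectations, no auxiliary field, and no closure property of the Stein class. The last saving matters most, because the hypotheses do not justify step 3 at every $x'$.

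**Proposition 5.1.** *Let $p=q$ be uniform on $(0,1)$. There is a smooth symmetric kernel $k$ in the Stein class of $p$, satisfying Assumption 2.1, such that $\partial_{x'}k(\cdot,\tfrac12)$ is not in the Stein class of $p$.*

*Proof.* See the Appendix. ∎

Step 3 does hold for almost every $x'$ under the integrability convention, and this suffices to repair the original proof. The natural repair is a computation like (6), followed by the argument of Corollary 4.1, in addition to the other three steps. In our proof, (6) is the only computation after the product rule. On $\mathcal X=\mathbb R^d$ one could instead use the fact that $\int\nabla g=0$ whenever $g$ and $\nabla g$ are integrable (see Liu, 2026), but that fact fails on general domains.

### 5.2 Hilbert Space Features

Chwialkowski et al. (2016) write $u_q(x,x')=\langle\xi_q(x),\xi_q(x')\rangle_{\mathcal H^d}$, where $\xi_q(x)=s_q(x)k(x,\cdot)+\nabla_xk(x,\cdot)$. Formula (2) then follows from $\mathbb E\,\xi_p=0$. This route needs an RKHS, the reproducing property for derivatives, and Bochner integration, which they justify by assuming $\mathbb E[u_q(x,x)]<\infty$. Barp et al. (2024) relax the moment condition using Pettis integration. Both versions require positive definiteness. Theorem 3.1 uses none of these tools or conditions.

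Our proof of Theorem 3.2 is closer to this line of work. Riesz representation is a known way to obtain $\beta$; see, for example, Wirth, Trauthwein and Reinert (2026, Appendix A). The automatic boundedness of a functional defined everywhere by integration goes back to Gelfand and Dunford, and was developed for RKHSs by Carmeli, De Vito and Toigo (2006). Working on cubes lets us apply this principle using only bounds on function values, so the features $\xi_q(x)$ are never integrated.

## 6 Conclusion and Future Directions

Once the kernel is weighted by the sampling density, the KSD formula is the integral of the single identity (5). The Stein class condition, exactly as assumed, removes three of its four terms. It would be interesting to find equally direct proofs for second-order Stein operators, where the expansion has more terms and the boundary conditions involve derivatives.

## References

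- Barp, A., Briol, F.-X., Duncan, A. B., Girolami, M., and Mackey, L. Minimum Stein discrepancy estimators. *NeurIPS*, 2019. arXiv:1906.08283.
- Barp, A., Simon-Gabriel, C.-J., Girolami, M., and Mackey, L. Targeted separation and convergence with kernel discrepancies. *JMLR*, 25, 2024. arXiv:2209.12835.
- Carmeli, C., De Vito, E., and Toigo, A. Vector valued reproducing kernel Hilbert spaces of integrable functions and Mercer theorem. *Analysis and Applications*, 4, 2006.
- Chwialkowski, K., Strathmann, H., and Gretton, A. A kernel test of goodness of fit. *ICML*, 2016. arXiv:1602.02964.
- Ley, C. and Swan, Y. Stein's density approach and information inequalities. *Electronic Communications in Probability*, 18, 2013.
- Liu, Q. Integration by parts on $\mathbb R^d$ and Stein's identity. Online note, University of Texas at Austin, 2026.
- Liu, Q., Lee, J. D., and Jordan, M. A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*, 2016. arXiv:1602.03253.
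- Liu, Q., Mackey, L., and Oates, C. *Probabilistic Inference and Learning with Stein's Method*. arXiv:2603.07467, 2026.
- Oates, C. J., Girolami, M., and Chopin, N. Control functionals for Monte Carlo integration. *JRSS B*, 79, 2017. arXiv:1410.2392.
- Steinwart, I. and Christmann, A. *Support Vector Machines*. Springer, 2008.
- Wirth, L. C., Trauthwein, T., and Reinert, G. Task-aware kernel Stein certificates for Rényi differential privacy. arXiv:2610.23798, 2026.

## Appendix: Proofs

Neither argument below is used for Theorem 3.1.

*Proof that $\mathcal H\subset C^1(\mathcal X)$* (cf. Steinwart and Christmann, 2008, Section 4.3). Let $e_i$ be the $i$-th coordinate vector. For small $h\neq0$, put $D(x,h)=[k(\cdot,x+he_i)-k(\cdot,x)]/h\in\mathcal H$. Then
$$
\langle D(x,h),D(x',h')\rangle_{\mathcal H}=\int_0^1\!\!\int_0^1\partial_i'\partial_ik(x+she_i,\;x'+th'e_i)\,ds\,dt .
$$
This tends to $\partial_i'\partial_ik(x_0,x_0)$ as both $(x,h)$ and $(x',h')$ tend to $(x_0,0)$. Expanding the squared norm shows that $\|D(x,h)-D(x',h')\|_{\mathcal H}\to0$. For $f\in\mathcal H$, the difference quotient $[f(x+he_i)-f(x)]/h=\langle f,D(x,h)\rangle_{\mathcal H}$ therefore has a joint limit as $(x,h)\to(x_0,0)$. Taking $x=x_0$ shows that $\partial_if(x_0)$ exists. Letting $h\to0$ before $x\to x_0$ shows that $\partial_if$ is continuous. ∎

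*Proof of Proposition 5.1.* Both scores vanish. Choose a smooth $\psi$ with compact support in $(-\tfrac12,\tfrac12)$ and $\psi'(0)=1$. For $x,y\in(0,1)$, set
$$
t=\frac{y-\frac12}{x},\qquad g(x,y)=x(1-x)\psi(t),\qquad k(x,y)=g(x,y)+g(y,x).
$$
Differentiation gives
$$
\partial_xg=(1-2x)\psi(t)-(1-x)t\psi'(t),\qquad \partial_yg=(1-x)\psi'(t),
$$
$$
\partial_x\partial_yg=-\psi'(t)-\frac{1-x}{x}\,t\psi''(t).
$$
The first derivatives are bounded. The mixed derivative is $O(1/x)$ and vanishes unless $|y-\tfrac12|<x/2$, so it is integrable on $(0,1)^2$. Thus Assumption 2.1 holds.

For fixed $y$, the function $g(\cdot,y)$ tends to zero at both endpoints. For fixed $x$, the function $g(x,\cdot)$ has compact support in $(0,1)$. Hence $k$ is in the Stein class of $p$.

Finally,
$$
\partial_yk(x,\tfrac12)=1-x+(\partial_1g)(\tfrac12,x),
$$
where $\partial_1$ is the derivative in the first argument. The last term vanishes for $|x-\tfrac12|\ge\tfrac14$. Therefore $\int_0^1\partial_x\partial_yk(x,\tfrac12)\,dx=-1\neq0$. ∎
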